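# On the Growth Function of Bounded Margin Classifiers

Claude

*Autonomous unpublished manuscript*

**Abstract.** By Cover's theorem, the proportion of the dichotomies of $k$ points in $\mathbb R^n$ that hyperplanes realize is a tail probability for a fair coin. We prove that requiring a margin $\gamma$ amounts to biasing the coin by order $\gamma\sqrt n$. For margins up to order $\sqrt n/k$, the largest proportion attained by any $k$ points in the unit ball is, within constant factors, $P\{\mathrm{Bin}(k,\tfrac12+\Theta(\gamma\sqrt n))\le n\}$. Consequently the capacity of hyperplanes with margin $\gamma$ is $2n-\Theta(\gamma n^{3/2})$, and for small $\gamma\sqrt n$ we locate the constant within a factor of two. For $k\ge3n$, the typical separable dichotomy of every configuration in general position has margin $O(1/(k\sqrt n))$.

**Keywords:** margin, growth function, function counting theorem, capacity, hyperplane arrangement

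## 1. Introduction

The complexity of a family of classifiers is measured by its growth function, the largest number of dichotomies it can realize on $k$ points. The VC dimension records only the last $k$ at which this number is $2^k$. For linear classifiers with a margin, the VC dimension is well understood. Vapnik (1982) bounded it in terms of the margin. Hush and Scovel (2001) completed his proof by showing that, among configurations of $k\le n+1$ points in a ball of $\mathbb R^n$, the regular simplex gives the worst dichotomy the largest margin.

Once $k>n+1$, the worst dichotomy has no margin at all. The question then becomes how many dichotomies can have a given margin when the points are placed as well as possible.

**Definition 1.** A dichotomy $y\in\{-1,1\}^k$ of points $x=(x_1,\dots,x_k)$ in $\mathbb R^n$ *has margin* $\gamma>0$ if $y_i(w\cdot x_i+b)\ge\gamma$ for all $i$, for some unit vector $w$ and real $b$. It is *separable* if it has some positive margin. Let $N(x,\gamma)$ be the number of dichotomies with margin $\gamma$. The *growth function* $\Pi(k,n,\gamma)$ is the maximum of $N(x,\gamma)$ over all $k$ points, not necessarily distinct, in the unit ball.

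In the notation of Hush and Scovel, $\gamma=\rho/2$. Without a margin the count is classical. Write $\Phi(k,n)=\sum_{i\le n}\binom ki$.

**Theorem 1** (Cover, 1965). *Any $k$ points in general position in $\mathbb R^n$ have exactly $D(k,n)=2\Phi(k-1,n)$ separable dichotomies.*

Note that $\Phi(k,n)\le D(k,n)\le2\Phi(k,n)$. Almost all dichotomies are separable until $k$ reaches the *capacity* $2n$, and almost none afterwards.

Two kinds of results describe the effect of a margin. The first kind holds for all data but requires a large margin. Vapnik's bound improves on $n+1$ only when $\gamma$ is at least of order $1/\sqrt n$. This is also the range in which the sharp dimension-free generalization bounds of Larsen and Schalburg (2025) and Hanneke and Kontorovich (2026) improve on bounds in terms of $n$. A packing argument using the volume estimate of Carl and Pajor (1988) improves on Cover's count only when $\gamma$ is at least of order $\sqrt n/k$.

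The second kind applies to small margins but requires a model for the data. Gardner (1988) found that random points on the sphere have capacity $n/E(Z+\kappa)_+^2$ at margin $\kappa/\sqrt n$, where $Z$ is standard normal. Shcherbina and Tirozzi (2003) and Stojnic (2013) gave proofs. Montanari et al. (2023) extended the Gaussian results to independent and random features. Bürgisser, Cucker and Lotz (2010) studied the law of the margin for uniform points. Häberle and Bölcskei (2026) adapt Cover's count to data with low-dimensional structure. To our knowledge, the effect of a small margin on arbitrary configurations, the setting of both Cover and Vapnik, has not been determined.

We determine it up to absolute constants. For $0\le t\le1$ put
$$\Phi_t(k,n)=\sum_{i\le n}\binom ki(1+t)^i(1-t)^{k-i}=2^k\,P\Big\{\mathrm{Bin}\Big(k,\frac{1+t}2\Big)\le n\Big\}.$$
Theorem 2 shows that, for $\gamma$ up to order $\sqrt n/k$, the growth function lies between constant multiples of $\Phi_{C\gamma\sqrt n}$ and $\Phi_{c\gamma\sqrt n}$. The lower bound comes from random points. So in this range no design improves on random points by more than constant factors in the margin and the count. Section 4 derives the consequences for capacity and typical margins, and treats larger $\gamma$.

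The proof rests on three lemmas. The first attaches to each dichotomy a subset of the points, by projecting a Gaussian vector onto its cone of separators. Such projections were used to count chambers by Klivans and Swartz (2011) and Kabluchko (2023); we add the constraint that a margin imposes.

The second shows that a random subset of any configuration is as badly conditioned as a random matrix, except with exponentially small probability. It iterates the bound of Welch (1974) under a change of measure. Related bounds on averages are due to Haikin, Zamir and Gavish (2018) and Mourtada (2022).

The third is an exact, distribution-free identity for the widest separating slab. It uses the sampling technique of Clarkson and Shor (1989) and Gärtner and Welzl (2001).

## 2. Preparation

Throughout, $c$ and $C$ denote positive absolute constants that may change between occurrences. We write $|\cdot|$ for the Euclidean norm and $|\cdot|_1$ for the $\ell_1$ norm.

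Tossing $k$ fair coins and then turning each tail into a head with probability $t$ shows that
$$\Phi_t(k,n)=\sum_{i\le n}\binom ki P\{\mathrm{Bin}(k-i,t)\le n-i\}.\tag{1}$$
Hence $\Phi_t$ decreases with $t$. For $t\le1/2$ and integers $L\ge0$ we also get
$$\Phi_t(k,n)\ge e^{-2kt}\,\Phi(k,n),\qquad \Phi_t(k,n)\ge\Big(1-\frac{kt}{L+1}\Big)\Phi(k,n-L),\tag{2}$$
the second by Markov's inequality.

Call $z_1,\dots,z_k\in\mathbb R^d$ *generic* if any $d$ or fewer of them are linearly independent. A dichotomy $y$ has *homogeneous margin* $\gamma$ if some unit vector $u_y$ satisfies $y_i\,u_y\cdot z_i\ge\gamma$ for all $i$. Let $G$ be a standard Gaussian vector in $\mathbb R^d$. For each index set $S$ with $|S|<d$ there is a unique decomposition
$$G=p_S+\sum_{i\in S}a_{S,i}\,z_i,\qquad p_S\cdot z_i=0\quad(i\in S).$$
For fixed $S$, the vectors $p_S$ and $a_S$ are independent, and $|p_S|^2$ is chi-squared with $d-|S|$ degrees of freedom.

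**Lemma 1.** *Let $z_1,\dots,z_k$ be generic and let $N$ be the number of dichotomies with homogeneous margin $\gamma>0$. Put $T_S=|p_S|-\gamma|a_S|_1$. Then for every $s\ge0$,*
$$N\le2\sum_{|S|<d}E\big[1_{\{T_S>0\}}\,e^{sT_S-s^2/2}\big].$$

**Proof:** Almost surely all the coefficients $a_{S,i}$ are nonzero. Fix such a $G$, and let $y$ be one of the $N$ dichotomies with $G\cdot u_y>0$. Let $p$ be the point nearest to $G$ in the cone $\{w:y_i\,w\cdot z_i\ge0\text{ for all }i\}$, and let $S=\{i:p\cdot z_i=0\}$. The Kuhn–Tucker conditions give
$$G=p-\sum_{i\in S}\alpha_iy_iz_i,\qquad\alpha_i\ge0.$$
Taking the inner product with $u_y$ gives
$$0<G\cdot u_y\le|p|-\gamma\sum_{i\in S}\alpha_i.$$
In particular $p\ne0$, so $|S|<d$. Therefore $p=p_S$, $a_{S,i}=-\alpha_iy_i$, and $G\cdot u_y\le T_S$.

The set $S$ determines $y$, since $y_i=-\operatorname{sign}a_{S,i}$ for $i\in S$ and $y_i=\operatorname{sign}(p_S\cdot z_i)$ otherwise. Consequently
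$$\sum_y1_{\{G\cdot u_y>0\}}\,e^{sG\cdot u_y-s^2/2}\le\sum_{|S|<d}1_{\{T_S>0\}}\,e^{sT_S-s^2/2}.$$
Each term on the left has expectation $P\{Z>-s\}\ge1/2$. $\square$

We next show that $|a_S|_1$ is rarely small. We use two standard properties of relative entropy:
$$E_\nu f\le \mathrm{KL}(\nu\|\omega)+\log E_\omega e^f,\tag{3}$$
$$\sqrt{E_\nu f}\ge\sqrt{E_\omega f}-\sqrt{\mathrm{KL}(\nu\|\omega)}\qquad(0\le f\le1).\tag{4}$$
The second follows from the triangle inequality in $L^2$ and $\int(\sqrt{d\nu}-\sqrt{d\omega})^2\le\mathrm{KL}(\nu\|\omega)$.

**Lemma 2.** *Let $z_1,\dots,z_k$ be generic with $\sum_i|z_i|^2\le k$. Let $1\le L\le m<\min(k,d)$ be integers, and let $S$ be a uniformly random set of $m$ indices, independent of $G$. If $P\{|a_S|_1\le R\}\ge e^{-\varepsilon L}$ for some $0<\varepsilon\le1$, then*
$$R\ge e^{-7\sqrt\varepsilon}\,m\,\sqrt{\frac2\pi\cdot\frac{d\,(k-m)}{k\,(d-m+L+1)}}.$$

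**Proof:** List $S$ in uniformly random order $I=(I_1,\dots,I_m)$. Apply Gram–Schmidt to $z_{I_1},\dots,z_{I_m}$ to obtain $e_1,\dots,e_m$. Let $h_l=z_{I_l}\cdot e_l$, the distance from $z_{I_l}$ to the span of its predecessors, and let $\xi_l=G\cdot e_l$. Then $\xi$ is standard Gaussian and independent of $I$.

From now on, condition on the event $|a_S|_1\le R$. It does not depend on the order, so the pairs $(I_l,a_{S,I_l})$ remain exchangeable. The new law of $(I,\xi)$ has relative entropy at most $\varepsilon L$ with respect to the old. Put
$$\Delta_l=\log(k-l+1)-H(I_l\mid I_1,\dots,I_{l-1})\ge0.$$
Let $K_l$ be the relative entropy, with respect to $N(0,1)$, of the law of $\xi_l$ given $(I,\xi_{l+1},\dots,\xi_m)$. By the chain rule,
$$\sum_{l=1}^m\Delta_l+\sum_{l=1}^mEK_l\le\varepsilon L.\tag{5}$$

*The distances $h_l$ decrease.* Fix $l<m$ and condition on $I_1,\dots,I_{l-1}$. Let $\nu$ be the joint law of $(I_l,I_{l+1})$, let $\theta$ be their common marginal, and let $M=\mathrm{KL}(\nu\|\theta\otimes\theta)$ be their mutual information. Put
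$$\eta_l=\log\frac{k-l+1}{k-l},\qquad\delta_l=\Delta_{l+1}-\Delta_l.$$
Averaging over $I_1,\dots,I_{l-1}$ and using exchangeability gives $EM=\eta_l+\delta_l$.

Let $\sigma=\sum_i\theta_i^2\ge1/(k-l+1)$, and let $\omega$ be $\theta\otimes\theta$ conditioned to lie off the diagonal. Since $\nu$ lives off the diagonal,
$$0\le\mathrm{KL}(\nu\|\omega)=M+\log(1-\sigma)\le M-\eta_l.$$
It follows that $\sigma\le M$ and $\delta_l\ge0$.

Project the remaining $z_i$ onto the orthogonal complement of $z_{I_1},\dots,z_{I_{l-1}}$, which has dimension $d_l=d-l+1$. Normalize the projections to unit vectors $v_i$, and let $f(i,i')=(v_i\cdot v_{i'})^2$. The matrix $W=\sum_i\theta_iv_iv_i^T$ has trace one and rank at most $d_l$, so
$$E_{\theta\otimes\theta}f=\operatorname{tr}W^2\ge1/d_l.$$
Removing the diagonal gives $E_\omega f\ge(1/d_l-M)_+$. By (4),
$$E_\nu f\ge\frac1{d_l}-M-2\sqrt{\frac{M-\eta_l}{d_l}}.$$

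Now $h_{l+1}^2$ equals $1-f(I_l,I_{l+1})$ times the squared distance from $z_{I_{l+1}}$ to the span of the first $l-1$ vectors. The latter has the same law as $h_l^2$. Thus $E\log h_l^2$ is nonincreasing in $l$, and
$$E\log h_{l+1}^2-E\log h_l^2\le-Ef\le-\frac1{d_l}+\eta_l+\delta_l+2\sqrt{\frac{\delta_l}{d_l}}.\tag{6}$$

We sum (6) over $l\le m-L$, starting from $E\log h_1^2\le\Delta_1$, which follows from (3) and $\sum_i|z_i|^2\le k$. The $\Delta_l$ are nondecreasing, so (5) gives
$$\Delta_1+\sum_{l\le m-L}\delta_l=\Delta_{m-L+1}\le\varepsilon,\qquad\sum_{l<m}(m-l)\delta_l\le\varepsilon L.$$
Since $d_l\ge m-l+1$, the Cauchy–Schwarz inequality yields
$$\sum_{l\le m-L}\sqrt{\frac{\delta_l}{d_l}}\le\sqrt{\varepsilon L}\,\Big(\sum_{i\ge L}\frac1{i(i+1)}\Big)^{1/2}=\sqrt\varepsilon.$$
Over the same range, $\sum1/d_l\ge\log\frac d{d-m+L+1}$ and $\sum\eta_l\le\log\frac k{k-m}$. Therefore, for every $l>m-L$,
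$$E\log h_l^2\le\log\frac{k\,(d-m+L+1)}{d\,(k-m)}+3\sqrt\varepsilon.\tag{7}$$

*Small distances force large coefficients.* By (5) we may choose $l>m-L$ with $EK_l\le\varepsilon$. The system
$$\xi_i=\sum_{i'\ge i}a_{S,I_{i'}}\,z_{I_{i'}}\cdot e_i$$
is triangular. Hence $h_l\,a_{S,I_l}=\xi_l-b$, where $b$ is a function of $(I,\xi_{l+1},\dots,\xi_m)$. Let $A$ be the conditional expectation of $|\xi_l-b|$ given these variables.

For $\lambda>0$, the expectation $Ee^{-\lambda|Z-b|}$ is largest at $b=0$. There it is at most $\exp(-\lambda\sqrt{2/\pi}+\lambda^2/2)$, and also at most $1/\lambda$. Applying (3) and optimizing over $\lambda$ in each bound gives
$$A\ge\sqrt{2/\pi}-\sqrt{2K_l},\qquad A\ge e^{-K_l-1}.$$
Using the first when $K_l\le1/16$ and the second otherwise, we obtain
$$\log A\ge\log\sqrt{2/\pi}-K_l-4\sqrt{K_l}.$$
Thus $E\log A\ge\log\sqrt{2/\pi}-5\sqrt\varepsilon$. By exchangeability and Jensen's inequality,
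$$\frac Rm\ge E|a_{S,I_l}|=E\frac A{h_l}\ge\exp\big(E\log A-E\log h_l\big).$$
Substituting (7) completes the proof. $\square$

The last lemma is needed for the lower bound. A nonconstant separable dichotomy has a unique widest separating slab. Its *support vectors* are the points on the boundary of this slab.

**Lemma 3.** *Let $k>n$, and draw $x_1,\dots,x_k$ independently from any distribution with a density on $\mathbb R^n$. Choose one of their separable dichotomies uniformly. Let $m$ be its number of support vectors and $\mu$ the probability mass of its widest slab, with $m=\mu=0$ for the two constant dichotomies. Given these, let $U$ have the $\mathrm{Beta}(n+1-m,\,k-n)$ law, with $U=0$ if $m=n+1$. Then for $0\le t\le1$,*
$$D(k,n)\,P\{1-(1-\mu)(1-U)>t\}=\Phi_t(k,n)+\binom{k-1}n(1-t)^k.$$

**Proof:** Consider two disjoint nonempty groups of the points, with at most $n+1$ points in total. Almost surely their affine hulls have a unique common perpendicular. The hyperplanes orthogonal to it through its two feet bound a slab, and no further point lies on the boundary of this slab. Call the pair of groups *critical* if the feet lie in the relative interiors of the two convex hulls.

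A critical pair whose slab contains no other point defines a dichotomy, and the slab is the widest one for that dichotomy. Conversely, given a nonconstant separable dichotomy, express a closest pair of points of the two convex hulls using as few $x_i$ as possible. By minimality, the differences from a base point within each group are jointly linearly independent. They are orthogonal to the connecting segment, so at most $n+1$ points are used, and these form a critical pair. This correspondence is a bijection.

Consequently, for any nonnegative function $F$ of the labeled support vectors,
$$D(k,n)\,EF=2F(\emptyset)+\sum_{m=2}^{n+1}\binom km\,E\sum F\,(1-\mu)^{k-m},\tag{8}$$
where the inner sum runs over the critical labelings of $x_1,\dots,x_m$.

For an integer $q\ge0$, take $F=(1-\mu)^q\binom{k+q}m/\binom km$. The right side of (8) becomes the right side for $k+q$ points with $F=1$, which is $D(k+q,n)$.

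Pascal's rule gives $D(k,n)=2\binom kn+2\binom k{n-2}+\cdots$. Let $m^*$ take the values $i=n,n-2,\dots$ with probabilities $2\binom ki/D(k,n)$. We have shown that
$$E\Big[(1-\mu)^q\,\tbinom{k+q}m\big/\tbinom km\Big]=\frac{D(k+q,n)}{D(k,n)}=E\Big[\tbinom{k+q}{m^*}\big/\tbinom k{m^*}\Big].$$
The moments of the Beta law are
$$E[(1-U)^q\mid m]=\prod_{i=1}^q\frac{k-n-1+i}{k-m+i}.$$
This equals $\binom{k+q}m/\binom km$ times a factor that does not depend on $m$. Define $U^*$ from $m^*$ as $U$ is defined from $m$. Then $(1-\mu)(1-U)$ and $1-U^*$ are bounded and have the same moments, so they have the same law.

Finally, $P\{U^*>t\mid m^*=i\}=P\{\mathrm{Bin}(k-i,t)\le n-i\}$. Hence
$$D(k,n)\,P\{U^*>t\}=\sum_{i\le n}\big(1+(-1)^{n-i}\big)\binom kiP\{\mathrm{Bin}(k-i,t)\le n-i\}.$$
The first part is $\Phi_t(k,n)$ by (1). By the binomial theorem, the alternating part is
$$(1-t)^k\sum_{l\le n}(-1)^{n-l}\binom kl=(1-t)^k\binom{k-1}n.\qquad\square$$

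## 3. Statement and proof of the theorem

**Theorem 2.** *There are absolute constants $c,C>0$ such that, for all $k>n\ge1$ and $0<\gamma\le\sqrt n/(800k)$,*
$$\frac1{120}\,\Phi_{40\gamma\sqrt n}(k,n)\;\le\;\Pi(k,n,\gamma)\;\le\;C\,\Phi_{c\gamma\sqrt n}(k,n).$$
*The upper bound holds for all $0<\gamma\le\sqrt n/k$.*

**Proof:** We first prove the two inequalities for $k\ge k_0=\lceil3(n+1)/2\rceil$, obtaining the lower bound with $1/4$ in place of $1/120$. The remaining values of $k$ are treated at the end.

*Proof of the upper bound:* Put $d=n+1$ and $z_i=(x_i,1)/\sqrt2$. A hyperplane that realizes a nonconstant dichotomy meets the unit ball, so $|b|\le1$. Hence every dichotomy with margin $\gamma$ has homogeneous margin $\gamma/2$ on $z$; this is also true of the two constant dichotomies. After a small perturbation inside the unit ball, the $z_i$ are generic and these dichotomies have homogeneous margin $\gamma'=\gamma/3$. It suffices to bound the number $N$ of dichotomies with homogeneous margin $\gamma'$.

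Let $1\le j\le L\le d/2$, and let $S$ be a uniformly random set of $m=d-j$ indices. Then $m\ge d/2$, $(k-m)/k\ge1/3$, and $d-m+L+1\le3L$. By Lemma 2 with $\varepsilon=1$, there is an absolute constant $0<c_0<1/2$ such that
$$P\{\gamma'|a_S|_1\le B/\sqrt L\}\le e^{-L},\qquad\text{where }B=c_0\gamma'd^{3/2}.\tag{9}$$

Let $\beta=d/(k-d)$ and choose
$$L=\lfloor B/3\rfloor\quad\text{if }k\le7d,\qquad L=\lfloor B/(8\beta)\rfloor\quad\text{if }k>7d.$$
In both cases $L+1\ge c\gamma k\sqrt n$, and the assumption $\gamma\le\sqrt n/k$ ensures $L\le d/2$. We claim that
$$N\le C\big(\Phi(k,n-L)+e^{-L/2}\,\Phi(k,n)\big).\tag{10}$$
Given (10), the inequalities (2) with $t=(L+1)/(4k)$ show that $N\le C\Phi_t(k,n)$. Since $t\ge c\gamma\sqrt n$, this is the upper bound. If $L=0$, then (10) follows from Lemma 1 with $s=0$, so assume $L\ge1$.

Suppose $k\le7d$. If $T_S>0$, then either $\gamma'|a_S|_1\le B/\sqrt L$ or $|p_S|^2\ge B^2/L\ge9L$. For $|S|=d-j$ with $j\le L$, the second event has probability at most $2^{j/2}e^{-9L/4}\le e^{-L}$. There are $\Phi(k,n-L)$ sets with $j>L$. Lemma 1 with $s=0$ and (9) now give
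$$N\le2\Phi(k,n-L)+4e^{-L}\,\Phi(k,n),$$
which implies (10).

Suppose $k>7d$, so that $\beta<1/6$. Here we need $s>0$. For $|S|=d-j$, put
$$\Psi_j(s)=Ee^{s|p_S|-s^2/2}=\frac{\int_0^\infty v^{j-1}e^{-(v-s)^2/2}\,dv}{\int_0^\infty w^{j-1}e^{-w^2/2}\,dw}.$$
Lemma 1 and the independence of $p_S$ and $a_S$ give
$$N\le2\sum_{j=1}^d\binom k{d-j}\Psi_j(s)\,Ee^{-s\gamma'|a_S|_1},\tag{11}$$
where in the $j$th term $S$ is uniform among sets of size $d-j$.

For each $v\ge0$, restricting to $w\in[2\beta v,2\beta v+1]$ shows that the denominator of $\Psi_j$ is at least $(2\beta v)^{j-1}e^{-(2\beta v+1)^2/2}$. Moreover,
$$\tfrac12(2\beta v+1)^2\le1+8\beta^2s^2+8\beta^2(v-s)^2.$$
Since $8\beta^2<1/4$, integrating in $v$ yields
$$\beta^{j-1}\Psi_j(s)\le C\,2^{-j}e^{8\beta^2s^2}.\tag{12}$$
This holds for every $0<\beta\le1/6$ and $s\ge0$.

Take $s=\sqrt L/(8\beta)$, so that $8\beta^2s^2=L/8$ and $sB/\sqrt L\ge L$. By (9), the last factor in (11) is at most $2e^{-L}$ when $j\le L$, and it is always at most one. Also $\binom k{d-j}\le\beta^{j-1}\binom kn$. Therefore
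$$N\le C\binom kn e^{L/8}\big(e^{-L}+2^{-L}\big)\le Ce^{-L/2}\,\Phi(k,n),$$
and (10) is proved.

*Proof of the lower bound:* We need only $\gamma\le\sqrt n/(400k)$. Put $t=40\gamma\sqrt n\le n/(10k)$. Apply Lemma 3 to standard Gaussian points. Let $r$ be half the width of the widest slab of the chosen dichotomy, with $r=\infty$ for the constant dichotomies. Then $\mu\le2r/\sqrt{2\pi}\le0.8\,r$.

We claim that, given $m$, the variable $r$ stochastically dominates $U/4$. This is trivial if $m=0$ or $m=n+1$. Otherwise put $j=n+1-m$, and consider a term of (8) in which the two groups have $m_+$ and $m_-$ points.

The following three objects are independent: the deviations of the points from their group means, the overall mean $\bar x$, and the difference $\zeta$ of the two group means. The vector $\zeta$ is centered Gaussian with covariance $m/(m_+m_-)$ times the identity. The deviations span a space of dimension $m-2$. The component of $\zeta$ orthogonal to this space is $2ru$, where $u$ is the unit normal of the slab, and it lies in a space of dimension $j+1$. Criticality depends only on the deviations and the other component of $\zeta$. The slab is the set of $x'$ with
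$$-\frac{2rm_+}m\le u\cdot(x'-\bar x)\le\frac{2rm_-}m.$$

Fix all these variables except $r$. Then $\mu=\mu(r)$ satisfies $0\le\mu'(r)\le0.8$. By (8), the law of $r$ given $m$ is a mixture of densities proportional to $r^je^{-V(r)}$, where
$$V(r)=\frac{2m_+m_-}m\,r^2-(k-m)\log(1-\mu(r)).$$
On $(0,1/4)$ we have $V'(r)\le mr+(k-m)\le k$. The density of $U/4$ is supported on this interval and is proportional to $r^{j-1}(1-4r)^{k-n-1}$. The ratio of the first density to the second has logarithmic derivative at least $4(k-n-1)-k>0$. An increasing likelihood ratio implies stochastic domination, which proves the claim.

Lemma 3 now gives
$$\Phi_t(k,n)\le D(k,n)\big(P\{\mu>t/2\}+P\{U>t/2\}\big)\le2D(k,n)\,P\{r>t/8\}\le2EN(x,t/8).$$

It remains to bring the points into a ball. Delete each point of norm greater than $5\sqrt n$. A given point is deleted with probability at most $2^{n/2}e^{-25n/4}\le e^{-5n}$. A deletion lowers $N$ by at most the number of separable dichotomies of the remaining points that extend in both ways. By Theorem 1 this number is at most
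$$2\Phi(k-2,n-1)\le\frac n{k-1}\,D(k,n).$$
The expected loss is thus at most
$$4ne^{-5n}\,\Phi(k,n)\le\tfrac14e^{-n}\,\Phi(k,n)\le\tfrac14\Phi_t(k,n),$$
where the last step uses (2). Divide the surviving points by $5\sqrt n$, which turns margin $t/8$ into $\gamma$, and repeat points to restore their number to $k$. This proves $\Pi(k,n,\gamma)\ge\Phi_t(k,n)/4$.

*The case $n<k<k_0$:* We have $k_0\le7(n+1)/4$. Markov's inequality therefore gives $\Phi_t(k',n)\ge2^{k'}/30$ whenever $k'\le k_0$ and $t\le1/10$. The upper bound follows from $\Pi\le2^k$.

For the lower bound, note that $2^{-k}\Pi(k,n,\gamma)$ is nonincreasing in $k$, because a dichotomy has at most two extensions to one more point. Since $k_0\le2k$, the bound just proved applies at $k_0$. It gives $\Pi(k,n,\gamma)\ge2^k/120$, which suffices. $\square$

## 4. Capacity and typical margins

Near $k=2n$, the margin shifts Cover's transition by order $\gamma n^{3/2}$.

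**Corollary 1.** *Let $n<k\le3n$ and $0<\gamma\le1/(2400\sqrt n)$.*

1. *If $k\le2n-80\gamma n^{3/2}$, then $2^{-k}\Pi(k,n,\gamma)\ge1/240$.*
2. *If $k\ge2n-c\gamma n^{3/2}+h\sqrt n$ with $h\ge0$, then $2^{-k}\Pi(k,n,\gamma)\le Ce^{-h^2/6}$.*

**Proof:** In the first case, the binomial variable in the lower bound of Theorem 2 has mean at most $n$, and hence median at most $n$. In the second, the one in the upper bound has mean at least $n+h\sqrt n/2$, and Hoeffding's inequality applies. $\square$

Thus a margin of order $1/n$ already moves the transition by its own width, whereas the VC dimension is unchanged until $\gamma$ is of order $1/\sqrt n$.

Beyond capacity, the same method covers all margins up to $1/\sqrt n$.

**Corollary 2.** *For $k\ge3n$ and $0<\gamma\le1/\sqrt n$,*
$$c\Big(1+\frac{\gamma k}{\sqrt n}\Big)^{-Cn}\le\frac{\Pi(k,n,\gamma)}{D(k,n)}\le C\Big(1+\frac{\gamma k}{\sqrt n}\Big)^{-cn}.$$

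**Proof:** Put $v=\gamma k/\sqrt n$. For $v\le1/800$, both bounds follow from Theorem 2, (2), and
$$\Phi_t(k,n)\le(1+t)^n(1-t)^{k-n}\,\Phi(k,n)\le e^{-kt/3}\,\Phi(k,n).$$
Now let $v>1/800$, and recall that $(k/n)^n\le\Phi(k,n)\le(ek/n)^n$.

For the lower bound, put $k'=\lfloor\sqrt n/(800\gamma)\rfloor\le k$. If $k'>n$, then monotonicity of $\Pi$ in $k$, Theorem 2 and (2) give $\Pi(k,n,\gamma)\ge(c/(\gamma\sqrt n))^n$. If $k'\le n$, the same inequality holds because $\Pi\ge1$. Hence $\Pi/D\ge(c/v)^n$, as required.

For the upper bound, monotonicity in $\gamma$ handles $v$ below any fixed constant. For larger $v$ we return to (11). By Hadamard's inequality, the density of $a_S$ is at most $(2\pi)^{-|S|/2}$. Hence $Ee^{-s\gamma'|a_S|_1}\le(s\gamma')^{-|S|}$. Use (12) with $\beta^2=\gamma'd^{3/2}/(36k)\le1/36$ and $s=\sqrt d/\beta$. Then
$$N\le Ce^{8d}\beta^{-n}\sum_m\binom km\Big(\frac d{36k}\Big)^m\le C^n\beta^{-n}\le\Big(\frac Cv\Big)^{n/2}\Phi(k,n).$$
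This gives the upper bound once $v$ exceeds an absolute constant. $\square$

In particular, for $k\ge3n$ and $\gamma\le\sqrt n/k$, at most a proportion $Ce^{-c\gamma k\sqrt n}$ of the separable dichotomies of any configuration in general position in the unit ball have margin $\gamma$. In high dimension the median margin is therefore $O(1/(k\sqrt n))$.

The upper bound was proved for arbitrary generic vectors in the unit ball of $\mathbb R^{n+1}$. So it also shows that, for large $n$, in every simple arrangement of $k\ge3n$ great hyperspheres of the $n$-sphere, the median inradius of a cell is $O(1/(k\sqrt n))$. A cap with the volume of an average cell has radius of order $n/k$, which is larger by a factor $n^{3/2}$. Exponential tails for the inradius are classical for random arrangements (Miles, 1964), but here the arrangement is arbitrary.

For the capacity we can give explicit constants.

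**Definition 2.** For $\kappa>0$, let $\alpha(\kappa)$ be the supremum of those $\alpha$ for which $2^{-k}\Pi(k,n,\kappa/\sqrt n)$, with $k=\lfloor\alpha n\rfloor$, does not tend to zero as $n\to\infty$.

**Theorem 3.** *For every $\kappa>0$,*
$$\alpha(\kappa)\le\frac2{1+\kappa/\sqrt\pi}.$$
*As $\kappa\to0$,*
$$\alpha(\kappa)\ge\frac2{1+2\kappa/\sqrt\pi}-O(\kappa^2).$$

Gardner's capacity for independent uniform points has the same form to first order, with $2\sqrt2\,\kappa/\sqrt\pi$ in the denominator. Thus a careful placement of the points reduces the first-order loss of capacity, but never by more than a factor $2\sqrt2$.

**Proof:** Since $2^{-k}\Pi$ is nonincreasing in $k$, for the upper bound it is enough to consider $2/(1+\kappa/\sqrt\pi)<\alpha<2$.

Translate the points so that $\sum_ix_i=0$. Then $\sum_i|x_i|^2\le k$, as in Lemma 1 of Hush and Scovel (2001). By Chebyshev's inequality, all but $o(2^k)$ dichotomies have at least $k/3$ points in each class and satisfy $|\sum_iy_ix_i|\le k^{2/3}$. For these, both class means have norm at most $2k^{-1/3}$. A separating hyperplane passes between the means, so $|b|\le2k^{-1/3}$. Put
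$$z_i=\frac{(x_i,\,k^{-1/6})}{\sqrt{1+k^{-1/3}}},$$
and perturb to make the $z_i$ generic while keeping $\sum_i|z_i|^2\le k$. Each such dichotomy with margin $\kappa/\sqrt n$ now has homogeneous margin $\gamma=(\kappa-o(1))/\sqrt n$.

All but $o(2^k)$ sets $S$ have size $m$ within $k^{2/3}$ of $k/2$. Fix such an $m$ and choose $S$ uniformly among sets of that size. Apply Lemma 2 with $L=\lceil\sqrt n\,\rceil$ and $\varepsilon=L^{-1/2}$. With probability $1-o(1)$, uniformly in $m$,
$$\gamma|a_S|_1\ge(1-o(1))\,\frac{\kappa\alpha\sqrt n}{\sqrt{2\pi(2-\alpha)}},\qquad|p_S|\le(1+o(1))\sqrt{\frac{(2-\alpha)n}2}.$$
Since $\kappa\alpha>\sqrt\pi\,(2-\alpha)$, these inequalities imply $T_S<0$ for large $n$. Lemma 1 with $s=0$ gives $N=o(2^k)$.

For the lower bound we use a random tight frame. Orthogonally invariant patterns of this kind were studied with the replica method by Shinzato and Kabashima (2008). Fix $1<\alpha<2$, and let $Q$ be a uniformly random $n$-dimensional subspace of $\mathbb R^k$. Let $x_i\in Q$ be $\sqrt{k/n}$ times the projection of the $i$th coordinate vector. By concentration on the sphere, $\max_i|x_i|\to1$ in probability. A dichotomy $y$ has margin $\kappa/\sqrt n$ whenever $Q$ contains a nonzero vector of the convex cone
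$$\mathcal K_y=\{v:\ y_iv_i\ge\kappa|v|/\sqrt k\ \text{ for all }i\}.$$

The statistical dimension $\delta(\mathcal K)$ of a closed convex cone is the expected squared length of the projection onto $\mathcal K$ of a standard Gaussian vector $g$. By Theorem I of Amelunxen et al. (2014), $Q$ meets $\mathcal K$ nontrivially with probability tending to one if $(n+\delta(\mathcal K)-k)/\sqrt k\to\infty$.

By symmetry take $y=(1,\dots,1)$. Put $v_i=\max(g_i,\tau)$ with $\tau=\sqrt2\,\kappa+\kappa^2$. Then
$$Ev_i^2=\tfrac12+O(\kappa^2),\qquad Eg_iv_i=P\{Z>\tau\}=\tfrac12-\kappa/\sqrt\pi+O(\kappa^2).$$
For small $\kappa$, the law of large numbers shows that $v\in\mathcal K_y$ with probability tending to one. In that event the projection of $g$ has length at least $g\cdot v/|v|$. Hence
$$\delta(\mathcal K_y)\ge k\big(\tfrac12-\kappa/\sqrt\pi-O(\kappa^2)-o(1)\big).$$
So if $1/\alpha>\tfrac12+\kappa/\sqrt\pi+C\kappa^2$, the expected proportion of dichotomies with margin $\kappa/\sqrt n$ tends to one. Running the argument with $\kappa+\kappa^2$ in place of $\kappa$ absorbs the rescaling of the points into the unit ball. $\square$

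## 5. Epilogue

For $k\le n+1$ the margin problem has an exact solution, the regular simplex. For $k>n+1$ we have determined the growth function at small margins only up to absolute constants. At capacity a factor of two remains in the first-order term. The slack appears to lie in Lemma 1, where each $y_i\,u_y\cdot z_i$ is replaced by its lower bound $\gamma$. We conjecture that the lower bound in Theorem 3 is correct to first order, so that random tight frames take over the role of the simplex near capacity.

The binomial formula cannot hold for all $k$ at a fixed margin, since $\Phi_t(k,n)\to0$ as $k\to\infty$ while $\Pi$ is nondecreasing in $k$. For $\gamma$ well above $\sqrt n/k$, Corollary 2 gives the order of the exponent by which the margin reduces Cover's count. We do not know the extremal configurations in that range.
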